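# The Grouping Penalty for Compressive Sensing at the Zero Crossings of an Interferer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wideband receiver can avoid a strong narrowband interferer by sampling only when the interferer crosses zero. These samples arrive in groups of $g$ nearly equispaced points, and the existing analysis treats each group as rigid. We ask what the grouping penalty is for the actual zero crossings of a randomly modulated carrier. For a Gaussian interferer we determine it, up to logarithmic factors, for every frequency support. The answer is an explicit count of tones in two-dimensional arithmetic progressions. When the count is small, $\ell_1$ minimization recovers signals with random signs. When it is large, no decoder succeeds, even if it knows the support. In particular, the worst penalty for tones at least $\Delta$ bins apart is $\max\{1,g/\Delta\}$ up to logarithms. The proof rests on a recovery guarantee for general grouped measurements in which a mean square replaces the usual maximum over groups.

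## I. Introduction

Compressive sensing (CS) lets a receiver monitor a wide, sparsely occupied band from a few samples taken at random times. A strong interferer takes away the choice of those times, because the front end is linear only while the interferer is small. Polak, Duarte and Goeckel [1] considered sampling at the interferer's zero crossings, and this receiver is the first application of their theory of grouped incoherent measurements. They model a group as one random crossing followed by a train of equally spaced ones.

The crossings of a modulated carrier are not equally spaced. Their deviations are small compared with the carrier period, but a tone far above the carrier turns a small timing change into a large phase change. The modulation could therefore remove much of the penalty. On the other hand, all the crossings are determined by the few parameters of a narrowband waveform. This raises the question of which sparse signals can be recovered from the true crossings.

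We answer it for an interferer with carrier $F$, half-bandwidth $B$ and independent Gaussian Fourier coefficients. We attach a load $\rho(T)$ to each support $T\subseteq\{1,\dots,N\}$ and prove that

$$B\ge C\rho(T)\log^4N\ \text{ is sufficient,}\qquad B\ge \rho(T)/7\ \text{ is necessary.}$$

For example, suppose the tones are spaced by multiples of $2F$. Each rigid group then supplies just one independent equation, so only $O(B)$ tones can be recovered in the rigid model. The true crossings recover on the order of $F/\log^4N$ such tones, even when $B$ is only of order $\log^4N$.

Section II reviews earlier work and describes the receiver. Section III defines the penalty and gives the guarantees. Section IV evaluates them on examples, and Section V lists what remains open. Auxiliary results are proven in the appendices.

## II. Background

### A. Grouped Measurements

Candès and Romberg [2] showed that a signal with fixed support $T$ and random signs is recovered from about $|T|$ independent incoherent measurements, up to logarithms. For measurements drawn in groups of size $g$, the bound stated in [1] carries a penalty $\gamma\in[\sqrt g,g]$. This is the largest $2\to1$ norm of a group's row-normalized submatrix on $T$.

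Bigot, Boyer and Weiss [3], [4] treated general independent blocks $A_i$ with $\mathbb EA_i^*A_i=I$. Adcock, Boyer and Brugiapaglia [5] showed that on the order of $(\Lambda+\Gamma)\log^2N$ blocks suffice for random signs. Here $\Lambda$ and $\Gamma$ are almost sure bounds on the squared norm of a block restricted to $T$ and to a single column, respectively.

Two obstacles keep these results from answering our question. The crossings of a bandlimited waveform do not form independent blocks. Also, a Gaussian interferer comes arbitrarily close to an unmodulated carrier with positive probability, so a maximum over all possible groups is no better than its value for rigid groups.

### B. Sampling at Zero Crossings

Maleh and Fudge [6] studied restricted isometry properties of sampling at the crossings of a phase-modulated clock, which is part of the receiver's design. Logan [7] studied the different problem of determining a bandpass signal from its own zeros. Here the waveform that sets the sampling times is outside the receiver's control and unrelated to the signal.

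Let the observation window be $\mathbb T=\mathbb R/\mathbb Z$, and write $e(t)=e^{2\pi it}$. A vector $x\in\mathbb C^N$ represents the signal
$$s_x(t)=\sum_{u=1}^Nx_ue(ut).$$
Fix integers $B\ge1$, $F\ge2B$ and $N\ge4F$. An *interferer* is a nonzero real trigonometric polynomial with frequencies in $\pm F+[-B,B]$. The *Gaussian interferer* is
$$Y(t)=\frac1{\sqrt{2B+1}}\sum_{|k|\le B}\big(\xi_k\cos2\pi(F+k)t+\xi_k'\sin2\pi(F+k)t\big),\tag{1}$$
with independent standard normal coefficients.

Let $\mathcal Z\subset\mathbb T$ be the zero set of the interferer. By the Sturm–Hurwitz theorem and the degree bound, $2(F-B)\le|\mathcal Z|\le2(F+B)$. The number of measurements $M=|\mathcal Z|$ thus lies between $F$ and $3F$. One coherence time $1/(2B)$ holds about
$$g=F/B$$
crossings, and this is the group size.

The receiver knows $\mathcal Z$ and observes values $y_t$ with $|y_t-s_x(t)|\le\eta$ for $t\in\mathcal Z$. It solves
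$$\min_{x'}\|x'\|_1\quad\text{subject to}\quad\max_{t\in\mathcal Z}|s_{x'}(t)-y_t|\le\eta.\tag{2}$$

*Random signs* on $T$ are independent symmetric random variables of modulus one, independent of the measurements. We write $\Pi$ for the coordinate projection onto $T$, $\|\cdot\|$ for the spectral norm, and $L=\log N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Performance Analysis for Zero-Crossing Measurements

### A. Performance Metric

The $j$th harmonic of the train of crossings lies at frequency $2jF$, and modulation spreads it over a width of order $|j|B$. This suggests measuring the support against the sets
$$\mathcal B_R=\{2jF+v:\ j,v\in\mathbb Z,\ |j|\le R,\ |v|\le RB\},\qquad R=1,2,\dots$$
For nonempty $T$, define the *load* and the *penalty* by
$$\rho(T)=\max\Big\{\frac{|T|}g,\ \max_{R\ge1}\max_{u\in\mathbb Z}\frac{|T\cap(u+\mathcal B_R)|}R\Big\},\qquad \gamma_*(T)=\frac{g\,\rho(T)}{|T|}.\tag{3}$$
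Then $\rho(T)\ge1$ and $1\le\gamma_*(T)\le g$. Values $R\ge g$ contribute no more than the first term. The inequality $B\ge a\rho(T)$ is the same as $F\ge a\gamma_*(T)|T|$. Since $M$ is comparable to $F$, the factor $\gamma_*$ plays the role that $\gamma$ plays in [1].

### B. Recovery Guarantees

**Theorem 1.** *Fix a nonempty $T\subseteq\{1,\dots,N\}$.*

*(a) Let the interferer be Gaussian, let $z$ be random signs on $T$, and let $0<\delta<1$. Suppose that*
$$F\ge C\,\gamma_*(T)\,|T|\log^4(N/\delta).\tag{4}$$
*Then the following hold with probability at least $1-\delta$. No nonzero signal supported on $T$ vanishes on $\mathcal Z$. For every $x$ with support $T$ and signs $z$, every solution $\hat x$ of (2) satisfies*
$$\|\hat x-x\|_2\le C\sqrt{|T|}\,\eta .$$

*(b) If $F<\gamma_*(T)|T|/7$, then for every interferer some nonzero signal supported on $T$ vanishes on $\mathcal Z$. If $F<\gamma_*(T)|T|/14$, then no $x$ with support $T$ is the unique solution of (2) for its own noiseless samples.*

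The two bounds match up to logarithms for each individual support. Part (b) rules out every decoder, including one that is given $T$.

*Proof of (b).* We count dimensions, as in the construction of the Sylvester resultant. Let $Y$ be any interferer and let $R<g$. The representations $2jF+v$ in $\mathcal B_R$ are then unique, so $|\mathcal B_R|=(2R+1)(2RB+1)$.

Multiplication by $e(Ft)Y(t)$ is injective on trigonometric polynomials. It takes those with frequencies in
$$\{2jF+v:\ -R\le j<R,\ |v|\le(R-1)B\}$$
to polynomials that have frequencies in $\mathcal B_R$ and vanish on $\mathcal Z$. On polynomials with frequencies in $\mathcal B_R$, or in any translate of it, sampling therefore has rank at most
$$(2R+1)(2RB+1)-2R\big(2(R-1)B+1\big)=6RB+1\le7RB.$$
On any set of frequencies, the rank is at most $3F=3gB$.

If $\rho(T)>7B$, some $T'\subseteq T$ thus has more elements than the rank of sampling on $T'$. This gives the first claim. If $\rho(T)>14B$, some $T'$ has more than twice as many. Counting real dimensions then gives a nonzero null vector $h$ supported on $T'$ with every $h_u/x_u$ real. The function $a\mapsto\|x+ah\|_1$ is affine near $0$, so $x$ is not the unique minimizer. ∎

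*Proof of (a).* We show that, with the stated probability,
$$\|h\|_2\le C\sqrt{|T|}\,\max_{t\in\mathcal Z}|s_h(t)|\tag{5}$$
for every *admissible* $h$. This means that $h$ is supported on $T$, or that $\|x+h\|_1\le\|x\|_1$ for some $x$ with support $T$ and signs $z$. Both assertions follow, the second by taking $h=\hat x-x$.

Property (5) survives the deletion of coordinates outside $T$, so we may replace $N$ by $\lceil N/\delta\rceil$. It then suffices to prove (5) with failure probability $O(N^{-2})$ when $B\ge C\rho L^4$, where $\rho=\rho(T)$. For large $C$, this hypothesis also makes $N$ larger than any given constant.

Our first tool is a guarantee for general groups, each described by its Gram matrix. It is proven in Appendix A.

**Theorem 2.** *Let $P_1,\dots,P_m$ be random positive semidefinite $N\times N$ matrices with $\sum_i\mathbb EP_i=I$. Assume that those with odd index are independent, and likewise those with even index. Let $d_i$ be the largest diagonal entry of $P_i$, and suppose that*
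$$\sigma^2:=\Big\|\sum_i\mathbb E\,[P_i\Pi P_i+d_iP_i]\Big\|\le c/L^2.\tag{6}$$
*Put $P^\circ=\sum_{i:\,d_i\le1/L}P_i$, and let $z$ be random signs on $T$. With probability at least $1-N^{-2}$, every admissible $h$ satisfies*
$$\|h\|_2\le9\sqrt{|T|}\,(h^*P^\circ h)^{1/2}.$$

For $P_i=A_i^*A_i/m$ we have $\sigma^2\le(\Lambda+\Gamma)/m$, so Theorem 2 contains the rate of [5] quoted above. The gain is that (6) requires no almost sure bound.

Next we build independent groups out of $Y$. Put
$$q=\lceil100L\rceil,\qquad b=\lfloor B/(2qL)\rfloor,$$
so that $b\ge4$ and $b$ is comparable to $B/L^2$. Let $w$ be the convolution of the indicator of $\{|k|\le B-qb\}$ with $q$ copies of the uniform distribution on $\{-b,\dots,b\}$. This sequence is even, takes values in $[0,1]$, vanishes for $|k|>B$, and equals $1$ for $|k|\le B-2qb$. Define, for $|t|\le1/2$,
$$p(t)=\sqrt{\frac2{2B+1}}\sum_kw_k\cos2\pi(F+k)t,\qquad\tilde p(t)=p(t)\mathbf 1_{\{|t|\le1/b\}}.$$
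For $|t|>1/b$, the Fourier transform of each uniform factor has modulus at most $1/4$. Hence
$$\|p-\tilde p\|_\infty\le\sqrt{2(2B+1)}\,4^{-q}\le N^{-99}.\tag{7}$$

Let $W$ be white noise on $\mathbb T$, and put $Y_1=p*W$ and $X=\tilde p*W$. Let $Y_2$ be an independent process of the form (1), with the $k$th term multiplied by $(1-w_k^2)^{1/2}$. Comparing covariances, we may take $Y=Y_1+Y_2$. Note that
$$\operatorname{Var}Y_2(t)\le\frac{4qb}{2B+1}\le\frac1L .$$

Divide $\mathbb T$ into $m=2\lfloor b/4\rfloor$ consecutive equal arcs $J_i$. Their length $\ell$ satisfies $2/b\le\ell\le CL^2/B$. The restrictions of $X$ to arcs of the same parity are independent, because they use disjoint parts of $W$.

Let $\varphi_a$ be the centered normal density with variance $a^2$. Set $\varepsilon=N^{-18}$ and $\nu^2=\|\tilde p\|_2^2+\varepsilon^2\in[1/2,2]$. Define a random weight $\omega$ and matrices $P_i$ by
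$$\omega(t)=\frac{\varphi_\varepsilon(X(t)+Y_2(t))}{\varphi_\nu(Y_2(t))},\qquad h^*P_ih=\int_{J_i}|s_h(t)|^2\omega(t)\,dt.\tag{8}$$
Then $d_i=\int_{J_i}\omega$. Write $\mathbb E'$ for expectation conditional on $Y_2$. Convolving normal densities gives $\mathbb E'\omega(t)=1$, and so $\sum_i\mathbb E'P_i=I$.

We need three lemmas, proven in Appendices B–D. The first says that $\omega$ is concentrated at the true crossings.

**Lemma 1.** *With probability $1-O(N^{-2})$, we have $\|Y_2\|_\infty\le6$, and the integral of $\omega$ outside the $N^{-10}$-neighborhood of $\mathcal Z$ is at most $N^{-20}$.*

The second relates the load to a random walk whose steps follow the interferer's spectrum.

**Lemma 2.** *Let $V$ take the value $k$ with probability proportional to $w_k^2$. Let $S_n$ be a sum of $n$ independent copies of $\pm F+V$, where the sign is uniform and independent of $V$. For all $n\ge1$ and $u\in\mathbb Z$,*
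$$\mathbb P(S_n\in T-u)\le\frac{C\rho}{B\sqrt n}.$$

The third uses this walk to control the second moments of $\omega$.

**Lemma 3.** *If $\|Y_2\|_\infty\le6$, then*
$$\Big\|\sum_i\mathbb E'P_i\Pi P_i\Big\|\le\frac{C\rho L^2}B,\qquad\mathbb E'[d_i\,\omega(t)]\le\frac{C\rho L^2}B\quad(t\in J_i).$$

Condition on $Y_2$ with $\|Y_2\|_\infty\le6$. Integrating the second bound of Lemma 3 against $|s_h|^2$ bounds $\|\sum_i\mathbb E'd_iP_i\|$ as well. Thus $\sigma^2\le C\rho L^2/B$, and Theorem 2 applies.

For the independent variables $d_i^\circ=d_i\mathbf 1_{\{d_i\le1/L\}}$ of one parity,
$$\mathbb E'\exp\Big(L\sum d_i^\circ\Big)\le\exp\Big(2L\sum\mathbb E'd_i\Big)\le N^2.$$
Their sum therefore exceeds $4$ with probability at most $N^{-2}$. So, outside an event of probability $2N^{-2}$, the arcs retained in $P^\circ$ have total weight at most $8$.

Since $|s_h|\le\|h\|_1$ and $|s_h'|\le2\pi N\|h\|_1$, Lemma 1 now gives, for all $h$,
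$$(h^*P^\circ h)^{1/2}\le\sqrt8\Big(\max_{\mathcal Z}|s_h|+2\pi N^{-9}\|h\|_1\Big)+N^{-10}\|h\|_1\le3\max_{\mathcal Z}|s_h|+N^{-7}\|h\|_2.$$
Inserting this in Theorem 2 and absorbing the last term proves (5). ∎

The same construction determines the sparsity up to which all supports and all signs are recovered at once. The proof is in Appendix E.

**Theorem 3.** *For the Gaussian interferer, with probability at least $1-C(K\log^6N/B)^{1/2}$, program (2) with $\eta=0$ recovers every $K$-sparse vector. For every interferer, two distinct $(2B+1)$-sparse vectors have the same samples.*

Up to logarithms, then, a Gaussian interferer is the sparsest signal that vanishes at its own zeros.

### C. Calculation of the Performance Metric

The load can be estimated from the pairwise differences of the tones. If $u+\mathcal B_R$ contains a tone $u_0$, it is contained in $u_0+\mathcal B_{R'}$, where $R'$ is the power of two in $[2R,4R)$. Restricting (3) to centers in $T$ and to powers of two below $4g$ therefore changes $\rho(T)$ by a factor of at most $4$.

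## IV. Examples

### A. Combs and Clusters

If the tones are congruent modulo $2F$, each translate of $\mathcal B_R$ with $R<g$ contains at most $2R+1$ of them. Hence $\rho(T)\le\max\{3,|T|/g\}$, and $\gamma_*(T)=1$ once $|T|\ge3g$. For a rigid group with spacing $1/(2F)$, all rows restricted to $T$ are proportional, and $\gamma=g$. Modulation takes these supports from the largest penalty to the smallest.

If the tones all lie in an interval of length $2B$, then $\rho(T)=|T|$ and $\gamma_*(T)=g$.

### B. Separated Tones

Call $T$ *$\Delta$-separated* if its elements differ by at least the positive integer $\Delta$.

**Corollary 1.** *Let $B\ge CL^4$. The conclusions of Theorem 1(a) hold with $\delta=1/N$ for each $\Delta$-separated $T$ with*
$$|T|\le c\min\{F/L^4,\ B\Delta/L^8\}.$$
*If $N\ge30F\Delta$, both conclusions of Theorem 1(b) hold for some $\Delta$-separated $T$ with $|T|\le225\min\{F,B\Delta\}$.*

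*Proof.* A translate of $\mathcal B_R$ contains at most $3R(1+2RB/\Delta)$ separated tones. The ratio in (3) is thus at most
$$\min\{|T|/R,\ 3+6RB/\Delta\}\le3+\sqrt{6|T|B/\Delta},$$
which gives the first claim.

For the second, if $15\Delta\le g$, take
$$T=\{1+2jF+k\Delta:\ 0\le j<15\Delta,\ 0\le k<15B\}$$
and use $R=15\Delta$. Otherwise take $15F$ tones with spacing $\Delta$. In both cases $\rho(T)\ge15B$. ∎

The number of separated tones that can be guaranteed is therefore $\min\{F,B\Delta\}$ up to logarithms. This corresponds to a penalty of $\max\{1,g/\Delta\}$.

## V. Conclusions and Future Work

For sampling at the zeros of a Gaussian narrowband interferer, the count (3) determines the penalty of every support up to a factor $\log^4N$. The optimal power of the logarithm remains open. We have not determined whether Theorem 1(a) holds for arbitrary signs beyond the range of Theorem 3. Our positive results also leave out finite-alphabet modulations and errors in the measured crossing times.

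## Appendix A: Proof of Theorem 2

We shrink each group before forming the dual certificate of [2]. Truncation is a familiar way to obtain lower bounds for heavy-tailed quadratic forms; see [8].

Put $\theta=\sigma/\sqrt L\le1/L$ and
$$D_i=P_i^{1/2}\Pi P_i^{1/2},\qquad Q_i=\mathbf 1_{\{d_i\le\theta\}}\,P_i^{1/2}(I+D_i/\theta)^{-1}P_i^{1/2},\qquad Q=\sum_iQ_i.$$
Then $0\preceq Q\preceq P^\circ$. For $a\ge0$ we have
$$1-\frac1{1+a/\theta}\le\frac a\theta,\qquad\frac a{1+a/\theta}\le\theta,\qquad\frac a{(1+a/\theta)^2}\le\min\{a,\theta\}.$$
Apply these to $D_i$, and use $P_i\preceq d_iP_i/\theta$ when $d_i>\theta$. With $\mathbf e_u$ the coordinate vectors, we obtain
$$0\preceq P_i-Q_i\preceq\frac{P_i\Pi P_i+d_iP_i}\theta,\qquad\|\Pi Q_i\Pi\|\le\theta,$$
$$Q_i\Pi Q_i\preceq P_i\Pi P_i,\qquad\|\Pi Q_i\mathbf e_u\|_2\le\theta.$$
In particular, $\|\mathbb EQ-I\|\le\sigma^2/\theta=\sigma\sqrt L$.

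The matrix Bernstein inequality [9, Theorem 1.6] concerns independent centered $n_1\times n_2$ matrices $Z_i$ of norm at most $a$. If $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $\sigma^2$, it states that
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{\sigma^2+at/3}\Big).$$
Apply it, within each parity, to the centered versions of $\Pi Q_i\Pi$ and of $\Pi Q_i\mathbf e_u$. The bounds above allow $a=2\theta$ and the variance $\sigma^2$ of (6). By a union bound, with probability at least $1-N^{-2}/2$,
$$\|Q_{TT}-I\|\le\epsilon_0,\qquad\max_{u\notin T}\|Q_{Tu}\|_2\le\epsilon_0,\qquad\epsilon_0=C\sigma\sqrt L\le\tfrac12.$$

On this event put $\pi=Q_{\cdot T}Q_{TT}^{-1}z$, so that $\pi_T=z$. For $u\notin T$, the entry $\pi_u$ is a linear form in $z$ whose coefficient vector has norm at most $2\epsilon_0$. Hoeffding's inequality gives
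$$\mathbb P(|\pi_u|>1/2)\le4\exp(-c/\epsilon_0^2).$$
This is at most $N^{-3}/2$ when the constant in (6) is small. We may thus assume $\|\pi_{T^c}\|_\infty\le1/2$.

Write $\|h\|_Q=(h^*Qh)^{1/2}$. By Cauchy–Schwarz,
$$|\langle\pi,h\rangle|\le(z^*Q_{TT}^{-1}z)^{1/2}\|h\|_Q\le\sqrt{2|T|}\,\|h\|_Q.$$
If $\|x+h\|_1\le\|x\|_1$, then
$$0\ge\operatorname{Re}\langle z,h_T\rangle+\|h_{T^c}\|_1\ge\tfrac12\|h_{T^c}\|_1-|\langle\pi,h\rangle|.$$
So every admissible $h$ has $\|h_{T^c}\|_1\le2\sqrt{2|T|}\,\|h\|_Q$.

Finally, $Q_{TT}h_T=(Qh)_T-Q_{TT^c}h_{T^c}$ and $\|(Qh)_T\|_2\le\sqrt{3/2}\,\|h\|_Q$. Hence $\|h_T\|_2\le\sqrt6\,\|h\|_Q+\|h_{T^c}\|_1$. Together these give $\|h\|_2\le9\sqrt{|T|}\,\|h\|_Q$, and $Q\preceq P^\circ$ finishes the proof. ∎

## Appendix B: Proof of Lemma 1

The degree of $Y_2$ is at most $N$. By Bernstein's derivative inequality, $\|Y_2\|_\infty$ is at most twice the maximum of $|Y_2|$ on $8N$ equispaced points. Since $\operatorname{Var}Y_2\le1/L$, we get $\mathbb P(\|Y_2\|_\infty>6)\le16N^{-7/2}$.

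With probability $1-O(N^{-2})$, all $\xi_k,\xi_k'$ in (1) have modulus at most $\sqrt N$. For large $N$ this implies $\|Y'\|_\infty,\|Y''\|_\infty\le N^4$.

In that case, if $|Y|$ and $|Y'|$ are both at most $N^{-6}$ somewhere, both are at most $2N^{-6}$ at one of $N^{10}$ equispaced points. At a fixed point, $Y$ and $Y'$ are independent normal variables with variances at least $1$. The probability of such a grid point is therefore at most $N^{10}\cdot3N^{-12}$.

Outside these events, suppose $|Y(t)|\le N^{-17}$. Then $|Y'|\ge N^{-6}/2$ within distance $N^{-10}/2$ of $t$, so $Y$ has a zero there. Hence $|Y|>N^{-17}=N\varepsilon$ outside the $N^{-10}$-neighborhood of $\mathcal Z$.

The denominator in (8) is bounded below, and $\varphi_\varepsilon$ is $\varepsilon^{-2}$-Lipschitz. Outside that neighborhood we thus have
$$\omega(t)\le C\big(N^{18}e^{-N^2/2}+N^{36}|X(t)-Y_1(t)|\big).$$
By (7) and Markov's inequality, $\int|X-Y_1|\le N^{-97}$ with probability at least $1-N^{-2}$. Integration proves the lemma. ∎

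## Appendix C: Proof of Lemma 2

Write $S_n=F\Sigma_n+V_n$, where $\Sigma_n$ is a simple random walk and $V_n$ is an independent sum of $n$ copies of $V$.

Every atom of $V$ has mass at most $1/B$. Its law is a mixture that gives weight at least $1/2$ to the uniform distribution on $\{|k|\le B-2qb\}$, and $B-2qb\ge B/2$. Its characteristic function $\phi(t)=\mathbb Ee(Vt)$ therefore satisfies
$$|\phi(t)|\le1-c\min\{1,B^2t^2\}\quad(|t|\le\tfrac12),\qquad\int_{\mathbb T}|\phi|^2\le\frac1B.$$
For $n\ge2$, Fourier inversion gives
$$\max_v\mathbb P(V_n=v)\le\int_{|t|\le1/B}e^{-cnB^2t^2}dt+\frac{(1-c)^{n-2}}B\le\frac C{B\sqrt n}.$$
The last bound also holds for $n=1$.

Now split the sum into two nearly equal halves. If $V_n=v$, one half has modulus at least $|v|/2$. Apply Hoeffding's inequality to that half and the bound on atoms to the other. The same argument applies to $\Sigma_n$, whose atoms are at most $C/\sqrt n$. With $n_0\in\{0,1\}$ the parity of $n$, we obtain
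$$\mathbb P(\Sigma_n=2j+n_0,\ V_n=v)\le\frac C{Bn}\exp\Big(-c\,\frac{j^2+v^2/B^2}n\Big).\tag{9}$$
The case $n=1$ of (9) is immediate.

Let $E=\{(j,v)\in\mathbb Z^2:(2j+n_0)F+v\in T-u\}$. Consider a rectangle $|j-j_0|\le R$, $|v-v_0|\le RB$ with integer center. The map $(j,v)\mapsto2jF+v$ sends it into a translate of $\mathcal B_R$ and is at most $(1+R/g)$-to-one.

If $R\le g$, the rectangle thus contains at most $2\rho R$ points of $E$. If $R>g$, it contains at most $2|T|R/g\le2\rho R$ points. Tile $\mathbb Z^2$ by such rectangles with $R=\lceil\sqrt n\rceil$, and sum (9):
$$\mathbb P(S_n\in T-u)\le2\rho R\,\frac C{Bn}\sum_{a\in\mathbb Z^2}e^{-c|a|^2}\le\frac{C\rho}{B\sqrt n}.\qquad∎$$

## Appendix D: Proof of Lemma 3

We expand in powers of the correlation function, as in the classical calculation of the spectrum of clipped noise [10]. Put $r=\tilde p*\tilde p/\nu^2$ and $a(t)=Y_2(t)/\nu$.

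By (8), $\mathbb E'\omega(t)\omega(t')$ is a bivariate normal density with correlation $r(t-t')$, divided by the product of its marginals. Mehler's formula gives
$$\mathbb E'\omega(t)\omega(t')=\sum_{n\ge0}r(t-t')^nH_n(a(t))H_n(a(t')),\tag{10}$$
where $H_n$ are the orthonormal Hermite polynomials for the standard normal law. We have $|a|\le9$, and on this interval $H_n^2\le C/\sqrt{n+1}$ [11, Section 8.22]. The series converges uniformly, since
$$|r|\le\beta:=\|\tilde p\|_2^2/\nu^2\le1-\varepsilon^2/2.$$

The Fourier coefficients of $r^n$ are nonnegative and summable. Set
$$\alpha_n=\sup_{v\in\mathbb Z}\sum_{u\in T}\widehat{r^n}(u-v).$$
The function $r_0=p*p/\|p\|_2^2$ is the characteristic function of one step of the walk in Lemma 2. By (7), $\|r/\beta-r_0\|_\infty\le CN^{-99}$, and both functions are bounded by $1$. Consequently
$$\alpha_n\le C\beta^n\Big(\frac\rho{B\sqrt n}+nN^{-98}\Big).$$
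Summing, we find
$$\sum_{n\ge1}\frac{\alpha_n}{\sqrt n}\le\frac{C\rho}B\log\frac1{1-\beta}+CN^{-98}\varepsilon^{-4}\le\frac{C\rho L}B.\tag{11}$$

Fix $h$ and put $f_{in}=\mathbf 1_{J_i}H_n(a)s_h$. The entry $(P_ih)_u$ is the $u$th Fourier coefficient of $\mathbf 1_{J_i}\omega s_h$. By (10),
$$\sum_i\mathbb E'\|\Pi P_ih\|_2^2=\sum_{n\ge0}\sum_i\sum_{u\in T}\sum_{v\in\mathbb Z}\widehat{r^n}(u-v)\,|\widehat{f_{in}}(v)|^2.$$
By Parseval's identity, the term with index $n\ge1$ is at most $C\alpha_n\|h\|_2^2/\sqrt n$. These terms are summed by (11).

The term $n=0$ equals $\sum_i\sum_{u\in T}|\widehat{f_{i0}}(u)|^2$. Any $2B+1$ consecutive integers contain at most $\rho$ tones, so $T$ is a union of at most $\rho$ sets that are $B$-separated. For such a set $T'$ and a function $f$ supported on an arc of length $\ell$, the large sieve inequality [12] states that
$$\sum_{u\in T'}|\hat f(u)|^2\le(\ell+1/B)\|f\|_2^2.$$
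The term $n=0$ is therefore at most $\rho(\ell+1/B)\|h\|_2^2$. Since $\ell\le CL^2/B$, the first assertion follows.

For the second, integrate (10) over $t'\in J_i$. The terms $n=0,1$ contribute at most $C\ell$. For the rest, use
$$\int_{\mathbb T}|r|^{2n+1}\le\int_{\mathbb T}r^{2n}=\widehat{r^{2n}}(0)\le\alpha_{2n}\qquad(n\ge1)$$
and then (11). ∎

## Appendix E: Proof of Theorem 3

The positive-frequency part of an interferer agrees on $\mathcal Z$ with the negative of its negative-frequency part. Each has at most $2B+1$ tones. Multiplying both by $e((F+B+1)t)$ proves the second assertion.

For the first, we may assume that $KL^6/B$ is small. Use the construction (8), and condition on $Y_2$ with $\|Y_2\|_\infty\le6$. Lemma 3, applied to a one-point support, gives $\mathbb E'[d_i\omega(t)]\le\tau/2$ on $J_i$, where $\tau=CL^2/B$. Hence
$$\lambda(t):=\mathbb E'[\omega(t)\mathbf 1_{\{d_i\le\tau\}}]\ge\tfrac12\qquad(t\in J_i).$$

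Given $\omega$, draw independently for each $i$ a point $t_i\in J_i$ from the subprobability density $\omega\mathbf 1_{\{d_i\le\tau\}}/(2\tau\lambda)$. Put $a_i=(e(-ut_i))_{u=1}^N$, or $a_i=0$ if no point is drawn. Conditional on $Y_2$ alone, the $a_i$ of each parity are independent, and $t_i$ has constant density $1/(2\tau)$ on $J_i$. Thus $2\tau\sum_i\mathbb E'a_ia_i^*=I$.

Let $\|\cdot\|_{(2K)}$ be the largest norm of a $2K\times2K$ principal submatrix. The Rudelson–Vershynin lemma [13], [14, Chapter 12] applies to at most $N$ fixed vectors with entries bounded by $1$. For independent uniform signs $\epsilon_i$, it gives
$$\mathbb E_\epsilon\Big\|\sum\epsilon_ia_ia_i^*\Big\|_{(2K)}\le C\sqrt K\,L^2\,\Big\|\sum a_ia_i^*\Big\|_{(2K)}^{1/2}.$$
Let $\kappa=\|2\tau\sum_ia_ia_i^*-I\|_{(2K)}$. Symmetrizing within each parity yields
$$\mathbb E'\kappa\le C\sqrt{K\tau}\,L^2\,(1+\mathbb E'\kappa)^{1/2},$$
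and so $\mathbb E'\kappa\le C(KL^6/B)^{1/2}$. By Markov's inequality, $\kappa\le1/3$ except with probability $C(KL^6/B)^{1/2}$.

By Lemma 1, every drawn point lies within $N^{-10}$ of $\mathcal Z$, except with probability $O(N^{-2})+N^{-20}/\tau$. This is absorbed in the previous bound. Moving each point to its nearest zero changes $\kappa$ by at most $CK\tau mN^{-9}\le1/6$.

A rescaled selection of the actual samples therefore has restricted isometry constant at most $1/2$ at order $2K$. Any such constant below $4/\sqrt{41}$ guarantees $\ell_1$ recovery of all $K$-sparse vectors [14, Theorem 6.12]. Adding the remaining samples as constraints preserves recovery. ∎
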